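# Nested Composition Optimization from Sample Paths Alone: Sample Complexity on Finite-State Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $T$ nested conditional expectations along an unknown Markov chain with at most $S$ states per level. The data are $n$ independent sample paths, and conditional resampling is not allowed. The depth $T$ and the continuous component functions are fixed and known, and the decision set is compact. We propose an estimator that splices paths at shared states, and we prove matching lower bounds.

If the marginal laws are known and $S^{1-1/k}\ll n\ll S^{1-1/(k+1)}$, the minimax error converges, as $S\to\infty$, to the error of an observer who knows the exact laws of all scenario trees with at most $k$ leaves. For Lipschitz components this limit is $\widetilde{\mathcal O}(1/k)$ at every fixed depth, and it can be $\Omega(1/k)$. For polynomial components of degree $r$ in the inner variable, uniform marginals and large $S$, the worst-case minimax error has order $\min\{1,\,n^{-1/2}\max(1,S/n)^{(r^{T-1}-1)/2}\}$ for every $n$. If the marginals are unknown, there is a single threshold. The error vanishes for $n\gg S/\log S$, while for $1\ll n\ll S/\log S$ it tends to the error of the observer with $k=1$.

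## 1 Introduction

Sampling methods are well understood for objectives that consist of one expectation,

$$\min_x\ \mathbb E_\omega[f_\omega(x)].$$

Such an objective is linear in the law of $\omega$. Each sample carries unbiased information about it, and the number of values that $\omega$ can take does not enter the complexity. Sequential planning and reinforcement learning lead to objectives without this property.

In this paper, we consider the *$T$-level conditional composition problem*

$$\min_{x\in\mathcal X}F(x)=\mathbb E\Big[f^{(1)}\Big(x,z_1,\mathbb E\big[f^{(2)}\big(x,z_2,\cdots\mathbb E[f^{(T)}(x,z_T)\mid\omega_{T-1}]\cdots\big)\mid\omega_1\big]\Big)\Big]. \tag{1.1}$$

Here $T\ge2$, and $\omega_1,\dots,\omega_T$ is a finite-state Markov chain, not necessarily homogeneous in time. Each state carries a *mark* $z_j=z_j(\omega_j)$, such as a price or a demand. The component functions see only the mark, while the state may hold much more information about the future. A *model* $P$ consists of the chain and its marks, and it is unknown. Non-Markov paths are covered by taking the history as the state.

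We access the model through a Sample Oracle ($\mathcal{SO}$):

- Each call returns the states and marks of one complete path, independent of all earlier paths.
- The oracle cannot be restarted from an intermediate state.

One might apply sample average approximation. If the marginals are uniform on $S$ states and $n\ll S$, however, almost every observed path shares no state with any other. Each conditional expectation is then replaced by a single sample, as though the future were known. Running averages indexed by the state have the same defect, since most visited states are seen only once. This suggests that order $S$ paths are needed. We show that fewer suffice, and we determine how many.

Multi-level stochastic gradient methods were introduced by Yang, Wang and Fang [24]. Their oracle also draws whole paths, but they assume that the conditional mean of each component function does not depend on the realized past. They expected the complexity to depend exponentially on $T$, raised the question of lower bounds, and proposed planning along a finite-state random walk as an application. With path-independent means, rate exponents that do not depend on $T$ are now known [3, 25]. Work that permits path dependence usually assumes conditional resampling [10, 17, 19]. Work that avoids resampling relies on regularity or function approximation in the state [2, 5, 8].

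The closest earlier results concern symmetric properties of discrete distributions and populations of binomial parameters, which correspond to $T=2$. Collision counts and moment matching give thresholds $S^{1-1/k}$ there [1, 16]. Polynomial approximation gives the error $1/k$ [21] and the threshold $S/\log S$ [11, 14, 22, 23]. We use all of these ideas. Joining pieces of observed trajectories appears in [7], and sublinear estimation of optimal values in linear contextual bandits appears in [12]. To our knowledge, the sample complexity of (1.1) has not been determined for $T\ge3$.

Our first result is a finite-sample minimax rate for polynomial components. Suppose that $f^{(j)}$ has degree $r_j$ in its last argument, and that level $j$ is uniform on a known set of at most $S_j$ states. Define effective sample sizes by

$$n_T=n,\qquad n_j=n_{j+1}\min\{1,\,n_{j+1}/S_j\}^{r_j-1}. \tag{1.2}$$

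When the $S_j$ are large and nondecreasing, the worst-case minimax error has order $\min\{1,n_1^{-1/2}\}$. The losses at successive levels compound. An exponent that grows exponentially in $T$, as anticipated in [24], therefore does occur once the conditional means depend on the path.

We then treat arbitrary continuous components. For each problem we define a number $R_k$, the minimax error given the exact laws of all scenario trees with at most $k$ leaves. With known marginals, the limiting error passes through $R_1\ge R_2\ge\cdots$ as $n$ crosses $S^{1/2},S^{2/3},\dots$. With unknown marginals, it falls from $R_1$ to zero at $S/\log S$. These statements hold for each problem individually. Table 1 lists some consequences.

| Components | Marginals | Paths needed | Theorem |
|---|---|---|---|
| Polynomial, degree $r$ | known, uniform on at most $S$ states | $\Theta(S^{1-1/r^{T-1}})$ | 2.1 |
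| Quadratic | known, uniform on at most $S^j$ states at level $j$ | $\Theta(S^{T-2+2^{1-T}})$ | 2.1 |
| Lipschitz | known | $S^{1-\widetilde\Theta(\varepsilon)}$ | 2.2, 2.3 |
| Continuous | unknown | $\Theta(S/\log S)$ | 3.1 |

Table 1: Sample complexity for fixed $T$ and a fixed small error $\varepsilon$, as $S\to\infty$. The upper bounds hold for every problem in the row, and the lower bounds hold for some problem in it.

Our bounds count sample paths. Their constants depend on $T$ and on the component functions, and we do not claim computational efficiency in general.

**Paper Organization.** Section 2 introduces path splicing and treats known marginals. Section 3 treats unknown marginals. Section 4 gives applications. Complete proofs are in the appendices.

**Notation and Definitions.** We write $\mu_j$ for the law of $\omega_j$. The *value functions* are $y^{(j-1)}=\mathbb E[f^{(j)}(x,z_j,y^{(j)})\mid\omega_{j-1}]$, so that $F=y^{(0)}$. The *error* of an output $\widehat x$ is $\mathbb E[F(\widehat x)-\min F]$, and algorithms may be randomized. The letters $c,C$ denote positive constants that do not depend on $n$, the model or its size. We write $a\ll b$ if $a/b\to0$ as $S\to\infty$. A tilde hides logarithmic factors.

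## 2 A Basic Algorithm Based On Path Splicing

Suppose that two independent paths visit the same state at level $j$. By the Markov property, their futures are two independent conditional samples from that state. Such coincidences can replace conditional resampling, provided that we correct for their probability.

### 2.1 A Splicing Estimator

The following assumption holds throughout.

**Assumption 2.1.** The decision set $\mathcal X$ and the mark space $\mathcal Z$ are compact metric spaces. The functions $f^{(j)}:\mathcal X\times\mathcal Z\times\mathbb R^{d_j}\to\mathbb R^{d_{j-1}}$ are known and continuous, with $d_0=1$ and $d_T=0$.

A *shape* $\tau$ is a finite ordered tree whose root is at level 1 and whose leaves are all at level $T$. To sample it from $P$, draw the root state from $\mu_1$, and draw the state of each child independently from the transition law at its parent. For a continuous function $\varphi$ of the marks of all nodes, define the *tree statistic*

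$$M_{\tau,\varphi}=\mathbb E_\tau[\varphi].$$

Let $\tau$ have $k$ leaves, and let $o(u)$ be the leftmost leaf below node $u$. For each node $u$ and each child $u'$ other than the first, introduce a *link* $e$ between $o(u)$ and $o(u')$. Its level $j(e)$ is the level of $u$. In a sample of $\tau$, we write $s_e$ for the state at $u$. The $k-1$ links form a tree on the leaves.

**Algorithm 1** Path Splicing

**Input:** $\tau$, $\varphi$, a batch size $m$, and a weight function $w_e$ on states for each link.

1. Query the $\mathcal{SO}$ for $k$ batches of $m$ paths, one batch for each leaf.
2. For each tuple $(X_1,\dots,X_k)$ with one path from each batch, give every level-$j$ node $u$ the mark of the state $X_{o(u)}(j)$.
3. Give the tuple the weight
$$W=\prod_{e=(a,b)}\mathbf 1\{X_a(j(e))=X_b(j(e))\}\,w_e\big(X_a(j(e))\big).$$

**Output:** the average $\widehat M_{\tau,\varphi}$ of $W\varphi$ over the $m^k$ tuples.

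**Lemma 2.1.** Let $\varphi$ take values in the unit ball of a Euclidean space. Suppose that every level-$j$ link satisfies $\mu_j|w_e|\le B$ and $|w_e|\le BK_j$. Define $G(u)=1/m$ at leaves, and at a level-$j$ node with $j<T$ define $G(u)$ by

$$1+K_jG(u)=\prod_{u'\text{ child of }u}\big(1+K_jG(u')\big).$$

Then

$$\mathbb E\widehat M_{\tau,\varphi}=\mathbb E_\tau\Big[\varphi\prod_e\mu_{j(e)}(s_e)w_e(s_e)\Big],\qquad \operatorname{Var}\widehat M_{\tau,\varphi}\le B^{2k-2}G(\mathrm{root}).$$

If all $K_j$ equal $K$, then $G(\mathrm{root})=((1+K/m)^k-1)/K$.

In particular, the weights $w_e=1/\mu_{j(e)}$ give an unbiased estimator.

### 2.2 Minimax Rate For Polynomial Components

**Assumption 2.2.** For $j<T$, the function $f^{(j)}$ is a polynomial of degree at most $r_j\ge1$ in its last argument. In addition, $\mathcal X$ is finite, or $\mathcal Z$ is finite, or $\mathcal X\subset\mathbb R^d$ and all components are polynomials of bounded degree in $x$.

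Let $\mathcal E(n;S_1,\dots,S_{T-1})$ be the minimax error from $n$ paths when $\mu_1,\dots,\mu_{T-1}$ are known and every positive value of $\mu_j$ is at least $1/S_j$.

**Theorem 2.1** (Minimax rate)**.** Let $n_1$ be given by (1.2).

(a) Under Assumptions 2.1 and 2.2, $\ \mathcal E(n;S_1,\dots,S_{T-1})\le C\min\{1,n_1^{-1/2}\}$.

(b) For every $T$ and $r_1,\dots,r_{T-1}$, there is a problem satisfying these assumptions, with $\mathcal X=[-1,1]$ and $F$ linear in $x$, such that

$$\mathcal E(n;S_1,\dots,S_{T-1})\ge c\min\{1,n_1^{-1/2}\}$$

whenever $n\ge1$ and $C\le S_1\le\dots\le S_{T-1}$. The hard models have $\mu_1,\dots,\mu_{T-1}$ uniform on their supports.

*Proof Outline.* The upper bound follows from Lemma 2.1 and the next lemma.

**Lemma 2.2.** Under Assumptions 2.1 and 2.2, let $\tau$ be the shape with $r_j$ children at each level-$j$ node. Then $F(x)=M_{\tau,\varphi_x}$ for every model, where $\{\varphi_x\}$ is a bounded subset of a finite-dimensional space of continuous functions.

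For the lower bound, each node of a random scenario tree receives a hidden parameter that controls the types of its children. The two priors on this parameter have equal moments below order $r_j$. The information in a subtree then obeys (1.2). The details are in Appendix B. □

For equal sizes $S_j=S$ and $k=r_1\cdots r_{T-1}$, the rate is

$$\min\Big\{1,\ n^{-1/2}\max(1,S/n)^{(k-1)/2}\Big\}.$$

Quadratic components thus need $S^{1/2},S^{3/4},S^{7/8},\dots$ paths at depths $2,3,4,\dots$.

Splicing also gives a stochastic gradient method. Suppose that $\mathcal X\subset\mathbb R^d$ is convex with diameter $D$, that $F$ is convex, and that $\varphi_x$ has a continuous gradient in $x$ of norm at most $\Gamma$. Algorithm 1 applied to $\nabla_x\varphi_x$, with $m=\lceil S^{1-1/k}\rceil$, returns an unbiased gradient with second moment at most $C_k\Gamma^2$. Projected stochastic gradient descent [13] then reaches error $\varepsilon\le\Gamma D$ from $\mathcal O(S^{1-1/k}\Gamma^2D^2/\varepsilon^2)$ paths, with no dependence on $d$.

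### 2.3 Limiting Error For General Components

To compare models of different sizes, we use nested distributions [9, 15]. Let $\mathcal N_T$ be a single point. Let $\mathcal N_{j-1}$ be the space of probability measures on $\mathcal Z\times\mathcal N_j$, with the Wasserstein distance $\mathrm{dist}$. Each of these spaces is compact. Working backward, assign to a state at level $j-1$ the law of the next mark together with the element assigned to the next state. This maps a model $P$ to an element $\nu(P)\in\mathcal N_0$.

The objective extends to $\mathcal N_0$ through

$$y^{(j-1)}(x,\nu)=\int f^{(j)}\big(x,z,y^{(j)}(x,\nu')\big)\,\nu(dz,d\nu').$$

Tree statistics extend as well. The root draws a pair $(z,\nu')$ from $\nu$, its children draw their pairs independently from $\nu'$, and so on. Backward induction shows that $F(x,\nu)$ is continuous, and that $M_{\tau,\varphi}(\nu)$ is continuous when $\varphi$ is a product over nodes. The Stone–Weierstrass theorem extends this to all continuous $\varphi$.

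Call two nested distributions *$k$-equivalent* if all their tree statistics with at most $k$ leaves agree. Put $\ell(x,\nu)=F(x,\nu)-\min F(\cdot,\nu)$ and

$$R_k=\sup_{\mathcal C}\ \inf_{\xi}\ \sup_{\nu\in\mathcal C}\int\ell(x,\nu)\,\xi(dx).$$

Here $\mathcal C$ ranges over the $k$-equivalence classes, and $\xi$ over probability measures on $\mathcal X$. In particular, $R_1$ is the error that remains when only the law of $(z_1,\dots,z_T)$ is known.

Let $\mathcal E^{\rm kn}(n,S)$ be the minimax error over all models with at most $S$ states per level, when the marginals are known. The marginals are otherwise arbitrary.

**Theorem 2.2** (Limiting error with known marginals)**.** Let Assumption 2.1 hold and fix $k\ge1$. If $S^{1-1/k}\ll n\ll S^{1-1/(k+1)}$, then $\mathcal E^{\rm kn}(n,S)\to R_k$.

*Proof Outline.* Both directions use the following reduction, which applies whether or not the marginals are part of the data.

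**Lemma 2.3.** Consider model classes and sample sizes indexed by $S\to\infty$.

(a) Suppose that each tree statistic with at most $k$ leaves has an estimator that is consistent uniformly over the class. Then the upper limit of the minimax error is at most $R_k$.

(b) Suppose that for every $\eta>0$ and every finite $k$-equivalent family $\nu_1,\dots,\nu_p$, there are random models $P_1,\dots,P_p$ in the class with two properties. First, $\limsup\mathbb E\,\mathrm{dist}(\nu(P_a),\nu_a)\le\eta$ for each $a$. Second, the total variation distances between their data laws tend to zero. Then the lower limit of the minimax error is at least $R_k$.

Lemma 2.1 supplies the estimators for (a). For (b), we sample a large scenario tree from each $\nu_a$. With high probability, no first-level subtree is visited more than $k$ times. The details are in Appendix C. □

In this range of $n$, passive paths are worth exactly as much as unlimited experiments with $k-1$ conditional restarts each. We next bound $R_k$.

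**Theorem 2.3** (Decay of the limiting error)**.** Let Assumption 2.1 hold.

(a) $R_k\to0$ as $k\to\infty$.

(b) If every $f^{(j)}$ is Lipschitz in its last argument, uniformly in $(x,z)$, then $R_k\le C\,k^{-1}\log^{2T-4}(2k)$.

(c) For every $T\ge2$, some such Lipschitz problem has $R_k\ge c/k$ for all $k$.

*Proof Outline.* We approximate $F$ uniformly by tree statistics. Approximating each component separately to accuracy $\varepsilon$ would give an exponent of $1/\varepsilon$ that grows with $T$. Instead, we write each value function as a sum of increments of size $2^{-i}$, and we use a low degree in the small, expensive increments. This allocation is analogous to multilevel Monte Carlo, and in particular to the quantum version in [18]. The details are in Appendix D. □

## 3 Splicing With Unknown Marginals

The weights $1/\mu_j(s)$ are now unavailable. Empirical frequencies cannot replace them, since a typical state may have an expected count far below one.

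### 3.1 Signed Weights

We estimate the weights with a signed function of the count, in the manner of estimators for unseen species [14, 23]. For an integer $L\ge1$, let

$$g_L(N)=\frac{1+(-1)^N\binom{L}{N+1}}{N+1},\qquad N=0,1,2,\dots$$

**Algorithm 2** Path Splicing With Estimated Weights

**Input:** a shape $\tau$ with $k$ leaves, $\varphi$, $n$ and $S$.

1. Set $m=\lfloor\min(n,S)/(3k)\rfloor$ and $L=\lfloor(\log_2S)/(8k)\rfloor$.
2. For each link $e$, draw an independent batch of $\mathrm{Poisson}(m)$ paths. Let $N_e(s)$ count its visits to $s$ at level $j(e)$.
3. Run Algorithm 1 on fresh paths with $w_e(s)=m\,g_L(N_e(s))$.

**Output:** the resulting estimate, or zero if more than $n$ paths would be needed.

### 3.2 Limiting Error With Unknown Marginals

Let $\mathcal E^{\rm un}(n,S)$ be the minimax error over all models with at most $S$ states per level, when only the paths are observed.

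**Theorem 3.1** (A single threshold)**.** Let Assumption 2.1 hold.

(a) If $n\gg S/\log S$, then $\mathcal E^{\rm un}(n,S)\to0$.

(b) If $1\ll n\ll S/\log S$, then $\mathcal E^{\rm un}(n,S)\to R_1$.

*Proof Outline.* Part (a) rests on the following properties of the weights.

**Lemma 3.1.** Let $N\sim\mathrm{Poisson}(\lambda)$ with $\lambda>0$, and let $\rho=\lambda g_L(N)$. Then

$$|\mathbb E\rho-1|\le\min\{1,(\lambda L)^{-1/4}\},\qquad \mathbb E\rho^2\le8\cdot4^L,\qquad \operatorname{Var}\rho\le54(L+1)^24^L/\lambda.$$

The weights are therefore almost unbiased once the expected count is well above $1/\log S$. For part (b), we add subtrees of small total probability that disguise the repeated visits to the others. The details are in Appendix E. □

Every problem with $R_1>0$ thus has sample complexity $\Theta(S/\log S)$ at each fixed error in $(0,R_1)$.

## 4 Examples of Applications

The first application is multi-stage planning with a non-additive utility, as proposed in [24]:

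$$\min_x\mathbb E\Big[\min_{x_1}\mathbb E\big[\cdots\min_{x_{T-1}}\mathbb E[U(x,z_1,x_1,\dots,x_{T-1},z_T)\mid\omega_{T-1}]\cdots\mid\omega_1\big]\Big].$$

Assume that the marks and recourse decisions lie in fixed finite sets, and that $U$ is continuous in $x\in\mathcal X$. Index the coordinates of the value functions by histories $h$ of marks and decisions, and set

$$f^{(T)}(x,z)_h=U(x,h,z),\qquad f^{(j)}(x,z,y)_h=\min_a\,y_{(h,z,a)}.$$

These components are Lipschitz, so no softmax smoothing is needed. For fixed $\varepsilon$ and large $S$, a first-stage decision with error $\varepsilon$ can be found from $\mathcal O(S/\log S)$ paths. With known marginals, $S^{1-\widetilde\Omega(\varepsilon)}$ paths suffice.

The second application is estimating the optimal value $V^*$ of a Markov decision process with $S$ states. Fix the horizon, the number $A$ of actions and a finite set of rewards, and collect episodes under uniformly random actions. Let $\omega_j$ consist of the current state, the previous action and the previous reward. The last two form the mark. The optimal action values satisfy

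$$Q_j(s,a)=\mathbb E\big[A\,\mathbf 1\{a_j=a\}\big(\text{reward}+\max_{a'}Q_{j+1}(s_{j+1},a')\big)\mid s_j=s\big].$$

With $f^{(1)}=x^2-2x\max_ay_a$, the optimality gap is $(x-V^*)^2$. By Theorem 3.1, $V^*$ can be estimated to any fixed accuracy from $\mathcal O(S/\log S)$ episodes, although these visit a vanishing fraction of the states.

## 5 Conclusion

We determined the limiting minimax error of nested conditional optimization from independent paths of a large finite-state chain, away from the critical sample sizes. For polynomial components, known marginals bounded below and large nondecreasing level sizes, we also obtained the worst-case minimax rate at every sample size.

Several questions remain. First, we do not know whether the logarithms in Theorem 2.3(b) are necessary. Second, Theorem 3.1 concerns fixed accuracy, and the joint dependence on $S$ and $\varepsilon$ is not determined here. Third, Theorem 2.1(b) does not cover chains whose state spaces shrink along the path.

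# Appendix

## A Proof of Lemma 2.1

Integrate the paths in order along the tree of links, starting from $o(\mathrm{root})$. Consider a level-$j$ link $(a,b)$ with $X_a(j)=s$ already fixed. The event $X_b(j)=s$ has probability $\mu_j(s)$. Given this event, the later coordinates of $X_b$ follow the chain started at $s$. Only these later coordinates enter $\varphi$ or the remaining links. This proves the formula for the mean.

Two tuples that share exactly the paths indexed by a set $A$ of leaves have covariance $\operatorname{Var}\mathbb E[W\varphi\mid X_A]$. The fraction of such pairs is at most $m^{-|A|}$. Hence

$$\operatorname{Var}\widehat M_{\tau,\varphi}\le\sum_{A\ne\emptyset}m^{-|A|}\ \mathbb E|W|\ \sup\mathbb E\big[|W|\,\big|\,X_A\big]. \tag{A.1}$$

Integrating the absolute value of one link factor over either of its two paths gives at most $B$. Thus $\mathbb E|W|\le B^{k-1}$.

Call a node *active* if some leaf of $A$ lies below it, and let $c(u)$ be its number of active children. At each active internal node, cut the links to all active children except the first active one. This cuts $c(u)-1$ links. By induction from the leaves, every remaining component of the link tree contains exactly one member of $A$.

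Bound each cut factor by $BK_j$. In each component, integrate the paths outside $A$ one at a time, moving toward its member of $A$. This gives

$$\mathbb E\big[|W|\,\big|\,X_A\big]\le B^{k-1}\prod_{u\text{ active, internal}}K_{j(u)}^{c(u)-1}.$$

Let $G(u)$ be the sum of $m^{-|A|}\prod K^{c-1}$ over nonempty sets $A$ of leaves below $u$, with the product restricted to the subtree of $u$. Grouping by the set $I$ of active children gives

$$G(u)=\sum_{I\ne\emptyset}K_j^{|I|-1}\prod_{u'\in I}G(u').$$

This is the stated recursion, and (A.1) completes the proof. □

## B Proof of Theorem 2.1

### B.1 Proof of Lemma 2.2 and part (a)

Give each leaf the value $f^{(T)}(x,z)$. At a level-$j$ node, evaluate $f^{(j)}(x,z,\cdot)$ one monomial at a time, taking the factors of each monomial from distinct children. There are enough children because the degree is at most $r_j$.

Given the state of the node, the children's values are independent, and by induction each has mean $y^{(j)}$. The node's value therefore has conditional mean $f^{(j)}(x,z,y^{(j)})$. Let $\varphi_x$ be the value at the root. Each alternative in Assumption 2.2 confines $\{\varphi_x\}$ to a finite-dimensional space, and compactness gives boundedness. This proves Lemma 2.2.

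Let $k=\prod_j r_j$. Part (a) is trivial for $n<k$. Otherwise, apply Lemma 2.1 with $m=\lfloor n/k\rfloor$, $w_e=1/\mu_{j(e)}$, $B=1$ and $K_j=S_j$. The common value $G_j$ of $G$ at level $j$ satisfies

$$G_j=\frac{(1+S_jG_{j+1})^{r_j}-1}{S_j}\le r_jG_{j+1}(1+S_jG_{j+1})^{r_j-1}.$$

Comparison with (1.2) gives $G_j\le C/n_j$. The estimator $\widehat F(x)=\widehat M_{\tau,\varphi_x}$ is linear in $\varphi_x$. Expanding $\varphi_x$ in a fixed basis yields $\mathbb E\sup_x|\widehat F(x)-F(x)|\le Cn_1^{-1/2}$. A minimizer of $\widehat F$ has error at most twice this bound. The error is also at most a constant, since $F$ is bounded. □

### B.2 Proof of part (b)

Take $\mathcal Z=[0,1]$ and

$$f^{(T)}=z,\qquad f^{(j)}=y^{r_j}\quad(1<j<T),\qquad f^{(1)}=x\,(y^{r_1}-z).$$

We give the algorithm $\mathrm{Poisson}(10n)$ paths. This number is at least $n$ with probability above $0.99$.

*Step 1: the levels that lose samples.* Let $c_0\in(0,1)$ be a constant chosen in Step 5. Let $i\in\{1,\dots,T\}$ be the smallest index such that $n_{j+1}\le c_0S_j$ for all $j$ with $i\le j<T$.

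If $i>1$, then $n_i>c_0S_{i-1}$. Since the $S_j$ are nondecreasing, induction in (1.2) shows that each of the levels $i-1,\dots,1$ loses only a constant factor. Thus $n_1\ge cn_i$, and it suffices to prove the bound with $n_i$.

We use a single state at each level $j<i$. If $i=T$, let $z_T$ be Bernoulli with mean $1/2\pm c/\sqrt n$, and let $z_1=2^{-k}$, where $k=\prod_jr_j$. The slopes of $F$ have opposite signs and order $n^{-1/2}$, so the usual two-point bound applies. Assume from now on that $i<T$.

*Step 2: random subtrees.* Fix a power of two $\beta\ge\max_j r_j$. For $i\le j<T$, let $N_j$ be the largest power of two not exceeding $S_j/\beta^{T-1-j}$. Then $cS_j\le N_j\le S_j$, and $b_j=N_{j+1}/N_j$ is an integer at least $r_j$ for $j<T-1$. The path descends uniformly through a tree with $N_j$ nodes at level $j$. Its last state is a bit, which is also its last mark. Marks at levels $2,\dots,T-1$ are zero.

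For $r=r_j$, place mass $2^{-r}\binom rv$ at $v/(2r)$ for $v=0,\dots,r$. Assign this mass to $\pi_j^+$ if $r-v$ is even, and to $\pi_j^-$ otherwise. Add mass $1/2$ at zero to both. The difference $\pi_j^+-\pi_j^-$ is a positive multiple of an $r$-th finite difference. These probability measures therefore have equal moments below order $r$, and their $r$-th moments differ by a positive constant.

Define laws $\mathsf A_j^\pm$ of level-$j$ subtrees as follows. Draw $\theta\sim\pi_j^\pm$.

- If $j=T-1$, let the final bit have mean $(1+\theta)/2$.
- If $j<T-1$, draw the $b_j$ child subtrees independently from $\frac{1+\theta}2\mathsf A_{j+1}^++\frac{1-\theta}2\mathsf A_{j+1}^-$.

*Step 3: the values differ.* Let $\zeta_j=(y^{(j)})^{r_j}\in[4^{-k},1]$ be the output of a subtree. Let $\Delta_j$ be its mean under $\mathsf A_j^+$ minus its mean under $\mathsf A_j^-$.

Given $\theta$, the value $y^{(j)}$ is the average of $b=b_j$ independent variables whose law is affine in $\theta$. So $\mathbb E[\zeta_j\mid\theta]$ is a polynomial in $\theta$ of degree at most $r$. Only products over $r$ distinct children contribute to the coefficient of $\theta^r$, which is

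$$\frac{b(b-1)\cdots(b-r+1)}{b^r}\Big(\frac{\Delta_{j+1}}2\Big)^r\ge\frac{r!}{r^r}\Big(\frac{\Delta_{j+1}}2\Big)^r.$$

At level $T-1$, this coefficient is $2^{-r}$. Hence $\Delta_j\ge c$ for all $j\ge i$.

*Step 4: the data are close.* By Poissonization, disjoint subtrees receive independent numbers of paths. Let $D_j^\pm$ be the law of the data in a subtree drawn from $\mathsf A_j^\pm$. Write $D_j^\pm=(1\pm h_j)\bar D_j$, and put $\chi_j=\int h_j^2\,d\bar D_j\le1$.

Given $\theta$, the data have density $\prod_{v=1}^b(1+\theta h_{j+1,v})$ with respect to $\bar D_{j+1}^{\otimes b}$. Products of the $h_{j+1,v}$ over different subsets are orthogonal. Subsets of size below $r$ cancel in $D_j^+-D_j^-$, and the other coefficients are at most one in absolute value. The atom at zero gives $\bar D_j\ge\frac12\bar D_{j+1}^{\otimes b}$. Therefore

$$\chi_j\le\min\Big\{1,\ \frac12\sum_{v\ge r}\binom bv\chi_{j+1}^v\Big\}\le(b\chi_{j+1})^r.$$

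At level $T-1$, the same calculation applies to the observed bits, with $h=\pm1$ and $b\sim\mathrm{Poisson}(\lambda)$, where $\lambda=10n/N_{T-1}$. Since $\mathbb E\binom bv=\lambda^v/v!$, it gives $\chi_{T-1}\le\lambda^{r_{T-1}}$.

For $j\ge i$, recursion (1.2) reads $n_j=S_j(n_{j+1}/S_j)^{r_j}$. By induction, $N_j\chi_j\le Cn_j$, where $C$ does not depend on $c_0$.

*Step 5: two hypotheses.* Let $\gamma=\min\{1,c_1n_i^{-1/2}\}$. Under hypothesis $\pm$, draw the $N_i$ level-$i$ subtrees independently from $\frac{1\pm\gamma}2\mathsf A_i^++\frac{1\mp\gamma}2\mathsf A_i^-$. Each data law has $\chi^2$-divergence at most $\exp(\gamma^2N_i\chi_i)-1$ from $\bar D_i^{\otimes N_i}$. For small $c_1$, the two laws are within $1/4$ in total variation.

The average $\bar\zeta$ of the level-$i$ outputs has mean $\zeta_0\pm\gamma\Delta_i/2$, for some number $\zeta_0$, and variance at most $1/N_i$. Since $n_i\le c_0S_i$,

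$$N_i\gamma^2\ge c\min\{S_1,\ c_1^2/c_0\}.$$

Choose $c_0$ small and require $S_1$ to be large. Chebyshev's inequality then gives $\pm(\bar\zeta-\zeta_0)\ge\gamma\Delta_i/4$ with probability at least $0.99$.

Let $q=r_1\cdots r_{i-1}$, and give every first-level state the mark $\zeta_0^q$. Then $F(x)=x(\bar\zeta^q-\zeta_0^q)$. With probability at least $0.99$, its slope has sign $\pm$ and magnitude at least $c\gamma$. Every algorithm satisfies $\mathbb P_+(\widehat x\ge0)+\mathbb P_-(\widehat x\le0)\ge3/4$. After subtracting the exceptional probabilities, its error is at least $c\gamma$ under one of the hypotheses. □

## C Proof of Theorem 2.2

### C.1 Proof of Lemma 2.3

(a) For each shape with at most $k$ leaves, choose a countable dense set of continuous functions bounded by one. List the resulting statistics as $M=(M_1,M_2,\dots)$, with norm $\|M\|=\sum_v2^{-v}|M_v|$. The map $M$ is continuous, and its level sets are the $k$-equivalence classes.

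Fix $\eta>0$. For each $\nu_0$, choose a randomized decision whose loss is below $R_k+\eta$ on the class of $\nu_0$. The set where this loss is at least $R_k+\eta$ is compact and misses that class. Hence there is $\delta(\nu_0)>0$ such that the loss is below $R_k+\eta$ whenever $\|M(\nu)-M(\nu_0)\|\le3\delta(\nu_0)$.

Cover $\mathcal N_0$ by finitely many sets $\{\|M(\nu)-M(\nu_a)\|<\delta(\nu_a)\}$. Let $\widehat M$ be the vector of estimates, clipped to $[-1,1]$. Use the decision of the first $a$ with $\|\widehat M-M(\nu_a)\|\le2\delta(\nu_a)$.

With probability tending to one uniformly, $\|\widehat M-M(\nu)\|\le\min_a\delta(\nu_a)$. On this event such an $a$ exists, and its decision has loss below $R_k+\eta$. Since $\ell$ is bounded and $\eta$ is arbitrary, (a) follows.

(b) Fix $\eta'>0$. Each class is compact and $\ell$ is continuous. By the minimax theorem and the density of finitely supported measures, there are $k$-equivalent $\nu_1,\dots,\nu_p$ and probabilities $\pi_a$ with

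$$\min_x\sum_a\pi_a\ell(x,\nu_a)\ge R_k-\eta'.$$

Draw $a\sim\pi$ and use the model $P_a$. By uniform continuity, replacing $\ell(\cdot,\nu(P_a))$ with $\ell(\cdot,\nu_a)$ changes the limiting Bayes error by at most $\eta'$, provided $\eta$ is small. Replacing every data law with that of $P_1$ changes it by $o(1)$. The output is then independent of $a$, so the Bayes error is at least $R_k-2\eta'-o(1)$. □

### C.2 Proof of Theorem 2.2

*Upper bound.* Fix $\delta>0$, and use $w_e=\mathbf 1\{\mu_j\ge\delta/S\}/\mu_j$ with $m=\lfloor n/k\rfloor$. Each $s_e$ has law $\mu_{j(e)}$, and the discarded states have total mass at most $\delta$. For $|\varphi|\le1$, the bias is therefore at most $k\delta$.

With $B=1$ and $K=S/\delta$, Lemma 2.1 bounds the variance for every shape with at most $k$ leaves by

$$2^k\max\{1/m,\ K^{k-1}/m^k\}\to0.$$

Let $\delta\to0$ slowly and apply Lemma 2.3(a).

*Lower bound.* Fix an integer $b$, and let $S'=\lfloor S/b^{T-1}\rfloor$. A *block of type $a$* is a sample from $\nu_a$ of the complete $b$-ary shape. The model $P_a$ has $S'$ independent blocks of type $a$. Its states are their nodes. A path chooses a block uniformly and descends it uniformly. The marginals are the same for all $a$.

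Consider a node that drew the measure $\nu'$. Let $\widehat\nu'$ be the nested distribution of the finite tree below it. We claim that $\mathbb E\,\mathrm{dist}(\widehat\nu',\nu')\to0$ as $b\to\infty$, for each fixed $\nu'$.

Indeed, $\widehat\nu'$ is the empirical law of the children's pairs $(z_v,\widehat\nu_v)$. By backward induction and bounded convergence, its expected distance from the empirical law of the pairs $(z_v,\nu_v)$ tends to zero. The latter converges to $\nu'$ by the law of large numbers.

Let $\nu_a^{(b)}$ be the law of the pair $(z,\widehat\nu')$ at the root of a block. The claim gives

$$\nu_a^{(b)}\to\nu_a\quad\text{as }b\to\infty. \tag{C.1}$$

For fixed $b$, the law of large numbers gives $\nu(P_a)\to\nu_a^{(b)}$ in probability as $S\to\infty$.

The positions of the observed paths do not depend on $a$. Suppose that no block is visited more than $k$ times. The visited nodes of each block then form a shape with at most $k$ leaves, so their marks have the same law for all $a$. The probability that some block receives more than $k$ visits is at most $n^{k+1}/S'^{\,k}\to0$. Lemma 2.3(b) applies. □

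## D Proof of Theorem 2.3

Tree statistics are defined on $\mathcal N_j$ by using shapes rooted at level $j+1$. Let $\mathcal P_j(k)$ be the span of products of such statistics with at most $k$ leaves in total, including the empty product. We call $k$ the *degree*.

Degrees add under multiplication. Moreover, if $Y\in\mathcal P_j(k)$ with $k\ge1$ and $\psi$ is continuous, then

$$\nu\mapsto\int\psi(z)Y(\nu')\,\nu(dz,d\nu')\quad\text{belongs to }\mathcal P_{j-1}(k). \tag{D.1}$$

To see this, join the shapes of each product under a new root. For the empty product, use a shape with one leaf.

Functions in $\mathcal P_0(k)$ are constant on $k$-equivalence classes. Suppose that each $F(x,\cdot)$ is uniformly within $\varepsilon$ of such a function. A minimizer for one member of a class then has loss at most $4\varepsilon$ on the whole class, so $R_k\le4\varepsilon$.

(a) The coordinates of $y^{(T-1)}$ lie in $\mathcal P_{T-1}(1)$, and all value functions are bounded. On a fixed cube, Bernstein polynomials approximate $f^{(j)}(x,z,\cdot)$ uniformly in $(x,z)$, with continuous coefficients. Backward induction using (D.1) approximates $F(x,\cdot)$ to any accuracy, with a degree that does not depend on $x$.

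(b) We use Jackson's theorem [6, Chapter 7]. For every $q\ge1$, there is a linear operator $J_q$ of norm one from $C[-1,1]$ to polynomials of degree at most $q$, with $\|J_qg-g\|_\infty\le C\operatorname{Lip}(g)/q$.

Apply these operators coordinate by coordinate. If a function on a cube is $L_v$-Lipschitz in coordinate $v$, we obtain a polynomial of degree at most $q_v$ in that coordinate, with error at most

$$C\sum_vL_v/q_v. \tag{D.2}$$

Its coefficients depend continuously on the function.

We claim that for $j\le T-2$ and every integer $I\ge1$, there is a vector $Y_I$ of functions on $\mathcal N_j$ with

$$\|y^{(j)}-Y_I\|_\infty\le C2^{-I},\qquad \deg Y_I\le C2^II^{2(T-2-j)}.$$

The constants do not depend on $x$. For $j=T-2$, apply (D.2) to $f^{(T-1)}$ with all $q_v=2^I$, and then use (D.1).

Assume the claim at level $j\ge1$, and put $Y_0=0$. For a suitable constant $C'$, write $Y_i-Y_{i-1}=C'2^{-i}u_i$, where $u_i$ takes values in $[-1,1]^{d_j}$. The function

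$$(u_1,\dots,u_I)\mapsto f^{(j)}\Big(x,z,\sum_{i\le I}C'2^{-i}u_i\Big)$$

is $C2^{-i}$-Lipschitz in each coordinate of $u_i$. Use degree $I2^{I-i}$ in those coordinates. By (D.2), the error is at most

$$C\sum_{i\le I}\frac{2^{-i}}{I2^{I-i}}=C2^{-I}.$$

After substituting the functions $u_i$, the degree is at most

$$C\sum_{i\le I}I2^{I-i}\cdot2^ii^{2(T-2-j)}\le C2^II^{2(T-1-j)}.$$

Replacing $y^{(j)}$ by $Y_I$ adds an error of at most $C2^{-I}$. Now (D.1) proves the claim at level $j-1$. At level zero, choose the largest $I$ whose degree bound is at most $k$. This proves (b), with small $k$ absorbed into the constant.

(c) Take $\mathcal X=\mathcal Z=[-1,1]$, $f^{(T)}=z$, $f^{(j)}=y$ for $1<j<T$, and $f^{(1)}=x(|y|-z)$. There are probability measures $\pi^\pm$ on $[-1,1]$ with equal moments through order $k$ and

$$\int|\theta|\,d\pi^+-\int|\theta|\,d\pi^-\ge c/k.$$

This is the dual form of Bernstein's lower bound for approximating $|\theta|$; see [4].

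Draw $\theta\sim\pi^\pm$ at level 1 and carry it along the path. Let $z_T\in\{-1,1\}$ have mean $\theta$, let $z_1$ be the midpoint of the two integrals, and set the other marks to zero. Statistics with at most $k$ leaves involve only the first $k$ moments of $\theta$, so the two nested distributions are $k$-equivalent. Their objectives are linear in $x$, with opposite slopes of magnitude at least $c/(2k)$. Hence $R_k\ge c/(2k)$. □

## E Proof of Theorem 3.1

### E.1 Proof of Lemma 3.1

Summing the Poisson series gives $\mathbb E\rho=1-e^{-\lambda}\mathcal L_L(\lambda)$, where $\mathcal L_L(\lambda)=\sum_i\binom Li(-\lambda)^i/i!$ is the Laguerre polynomial. We use two classical facts about the Bessel function $J_0$ [20, Sections 5.4 and 7.31]:

$$e^{-\lambda}\mathcal L_L(\lambda)=\mathbb E\,J_0\big(2\sqrt{\lambda V}\big),\quad V\sim\mathrm{Gamma}(L+1,1),\qquad |J_0(t)|\le\min\{1,t^{-1/2}\}.$$

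Since $\mathbb E V^{-1/4}\le(\mathbb EV^{-1})^{1/4}=L^{-1/4}$, the first bound follows.

For each $v\ge1$, we have $\mathbb E[1/((N+1)\cdots(N+v))]\le\lambda^{-v}$. As $|g_L(N)|\le2^{L+1}/(N+1)$, the case $v=2$ gives $\mathbb E\rho^2\le2\cdot4^{L+1}$.

The binomial term of $g_L$ vanishes for $N\ge L$. Consequently, for all $N$,

$$|g_L(N+1)-g_L(N)|\le\frac{3(L+1)2^L}{(N+1)(N+2)}.$$

The case $v=4$ gives $\mathbb E[(N+1)^{-2}(N+2)^{-2}]\le6\lambda^{-4}$. The Poisson Poincaré inequality, $\operatorname{Var}g(N)\le\lambda\,\mathbb E(g(N+1)-g(N))^2$, now yields the third bound. □

### E.2 Proof of part (a)

Fix a shape with $k$ leaves and a function $|\varphi|\le1$. In Algorithm 2, $mL/S\to\infty$ and $2^{8kL}\le S$. The budget of $n$ paths is exceeded with probability $o(1)$, so we may ignore it.

Put $\lambda_s=m\mu_{j(e)}(s)$ and $\rho_e(s)=\lambda_sg_L(N_e(s))$. These variables are independent over $e$ and $s$. Let $\bar\rho_e=\mathbb E\rho_e$. Given the weights, the estimator has mean

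$$\Psi(\rho)=\mathbb E_\tau\Big[\varphi\prod_e\rho_e(s_e)\Big],$$

and the target is $\Psi(1)$. We bound three errors.

*Sampling error.* If $\lambda_s\ge16\log S$, then $\mathbb P(N_e(s)\le\lambda_s/2)\le S^{-2}$. So with probability at least $1-k/S$, every ratio $\lambda_s/(N_e(s)+1)$ is at most $16\log S$. On this event, Lemma 2.1 applies with $B=2^{L+5}\log S$ and $K=m$. The conditional variance is at most $2^kB^{2k}/m\to0$.

*Fluctuation of the weights.* Replace $\rho_e$ by $\bar\rho_e$ one link at a time. Each replacement changes $\Psi$ by

$$\sum_s\mu_{j(e)}(s)\,a_e(s)\big(\rho_e(s)-\bar\rho_e(s)\big).$$

Here $a_e(s)$ is the conditional expectation of the other factors given $s_e=s$, and it is independent of $\rho_e$. Jensen's inequality and Lemma 3.1 give $\mathbb Ea_e(s)^2\le(8\cdot4^L)^k$. The terms of the sum are uncorrelated, so its second moment is at most

$$\sum_s\mu_{j(e)}(s)^2\,(8\cdot4^L)^k\,\frac{54(L+1)^24^L}{m\,\mu_{j(e)}(s)}\le\frac{CL^2\sqrt S}{m}\to0.$$

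*Bias.* Since $|\bar\rho_e|\le2$, Lemma 3.1 and Hölder's inequality give

$$|\Psi(\bar\rho)-\Psi(1)|\le k2^k\max_j\sum_s\frac{\mu_j(s)^{3/4}}{(mL)^{1/4}}\le k2^k\Big(\frac S{mL}\Big)^{1/4}\to0.$$

Every tree statistic is thus estimated uniformly consistently. Lemma 2.3(a) gives $\limsup\mathcal E^{\rm un}\le R_k$ for every $k$, and Theorem 2.3(a) completes the proof. □

### E.3 Proof of part (b)

Statistics with one leaf are estimated by sample means, so Lemma 2.3(a) gives the upper bound. For the lower bound, fix 1-equivalent $\nu_1,\dots,\nu_p$, a number $\delta\in(0,1)$ and an integer $b$. We use blocks and $S'$ as in Appendix C.2, with random block probabilities chosen by moment matching as in [23].

*A signed quadrature.* Let $L=\lceil2\log S\rceil$ and $H=1+(2L/\delta)^2$. Let $t_0,\dots,t_L$ be the extremal points of the degree-$L$ Chebyshev polynomial on $[1,H]$. Let $c_i$ be the value at zero of the $i$-th Lagrange basis polynomial for these points. Then

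$$\sum_ic_i=1,\qquad\sum_ic_it_i^v=0\quad(1\le v\le L). \tag{E.1}$$

The $c_i$ alternate in sign. Interpolating the Chebyshev polynomial itself therefore gives

$$\sum_i|c_i|=\cosh\Big(L\operatorname{arccosh}\frac{H+1}{H-1}\Big)\le\cosh\delta\le1+\delta.$$

In particular, $\sum_ic_i^-\le\delta$. Put $A=1+p\sum_ic_i^-$.

*The models.* To construct $P_a$, draw a weight $t$ and a type independently for each of the $S'$ blocks, with

$$\mathbb P(t=t_i,\text{ type }a)=\frac{c_i^+}{At_i},\qquad \mathbb P(t=t_i,\text{ type }a')=\frac{c_i^-}{At_i}\quad(a'\ne a).$$

Assign the remaining probability to $t=0$. A path chooses a block with probability proportional to its weight and descends it uniformly. If all weights vanish, define the model arbitrarily.

The law of $t$ does not depend on $a$. Also $\mathbb Et=1$ and $\mathbb E[t\,\mathbf 1\{\text{type }a\}]\ge1/(1+p\delta)$. Since $t\le H$, weighted block averages of any bounded function have variance $\mathcal O(H/S')\to0$. Hence $\nu(P_a)$ approaches, in probability, a mixture of the $\nu_{a'}^{(b)}$ with weight at least $1-p\delta$ on $\nu_a^{(b)}$. By (C.1), the first condition of Lemma 2.3(b) holds for small $\delta$ and large $b$.

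*Indistinguishability.* Let $\lambda=2n/S'$, and observe $N\sim\mathrm{Poisson}(\lambda t)$ paths from each block. With probability tending to one, this gives at least $n$ paths. In random order, they are independent samples from $P_a$.

Define the *record* of a block to be $N$, together with its type when $N\ge2$. A single path has the same law under every type, by 1-equivalence. Given the records, the law of the data therefore does not depend on $a$.

For two values of $a$, the total variation distance between the laws of one record is at most

$$\sum_{N\ge2}\Big|\sum_i\frac{c_i}{t_i}\,e^{-\lambda t_i}\frac{(\lambda t_i)^N}{N!}\Big|.$$

Expand the exponential. Since $N\ge2$, only positive powers of $t_i$ occur, and those of order at most $L$ cancel by (E.1). The remainder is at most $2\sum_{v>L}(2\lambda H)^v/v!$.

The condition $n\ll S/\log S$ gives $\lambda H/L\to0$. For large $S$, the remainder is then at most $4e^{-L}\le4S^{-2}$. Summing over the blocks bounds the distance between the Poissonized data laws by $4/S$. Lemma 2.3(b) gives $\liminf\mathcal E^{\rm un}\ge R_1$. □
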